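# Strong Stationarity Is PLS-Complete for Strictly Convex Quadratic Programs with Only Switching Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cost of computing stationary points of mathematical programs with switching constraints (MPSCs). Our model minimizes a strictly convex quadratic function of $n$ variables subject only to $u_kv_k=0$. Here the MPSC linear independence qualification holds everywhere, and one linear solve gives a Mordukhovich (M-) stationary point. We prove that computing a strongly (S-) stationary point is PLS-complete, even if the Hessian has condition number at most $n^\theta$ for any fixed $\theta>0$. Thus, unless every polynomial local search problem is solvable in polynomial time, no method finds S-stationary points in time polynomial in the binary input length, for this model or for the non-Lipschitz MPSCs that contain it. Hardness extends to second-order points of the Scholtes relaxation with an exponentially small parameter and to local minimizers of an exact penalty function. The hard instances are nongeneric and have exponentially large linear terms. Our main tool also shows that computing a $(1+n^{-\theta})$-approximate pure equilibrium of an $n$-player cut game is PLS-complete.

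**Keywords:** switching constraint; stationary point; PLS-completeness; relaxation method; cut game

## 1. Introduction

A switching constraint requires at least one of two functions to vanish. Such constraints model actuators that cannot work simultaneously, as well as either–or conditions. Mehlitz [1] introduced weak, Mordukhovich and strong (W-, M-, S-) stationarity for MPSCs and showed that local minimizers are S-stationary under a tailored linear independence (MPSC-LI) qualification. Further optimality conditions appear in [2,3]. Kanzow, Mehlitz and Steck [4] gave a relaxation with M-stationary limits, and a nonconvex penalty method was studied in [5].

Motivated by sparse solutions, Lv, Peng and Wan [6] considered

$$\min\ f(x)+\|Dx\|_p^p\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad G_k(x)H_k(x)=0,\ \ k=1,\dots,l,\tag{1}$$

with $0<p<1$. They proposed to reach S-stationary points through second-order points of a Scholtes-type relaxation [7], and they closed by asking for an efficient solution method. We show that there is a complexity barrier, which is already present in

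$$\min_{x=(u,v)\in\mathbb R^l\times\mathbb R^l}\ f(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad u_kv_k=0,\ \ k=1,\dots,l,\tag{2}$$

with $Q$ positive definite.

The relevant class is PLS, polynomial local search [8], whose complete problems include finding a locally maximal cut [9]. In continuous optimization, finding a local minimizer of a quadratic function over a polytope is NP-hard [10], finding a KKT point of a box-constrained quadratic program is CLS-complete [11], and finding constrained second-order stationary points is PLS-complete [12]. These results use nonconvex objectives and inequality constraints, and problem (2) has neither.

In fact, (2) looks easy. Its feasible set is a union of subspaces, and for almost every $c$ the minimizer over any one of them is a local minimizer. A descent path can leave that minimizer only if a further coordinate vanishes exactly. A switching pair can therefore test an equation, but it does not directly test an inequality. We test an inequality by listing all the values that violate it. This requires a hard local search problem in which each variable sees only polynomially many values. In the classical reductions [9,13], exponentially different weights meet at the same variable.

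We prove the following results.

1. Local search remains PLS-hard when the weights that meet at any one variable are polynomially related (Theorem 1).
2. Computing an S-stationary point of (2), equivalently a KKT point or a local minimizer, is PLS-complete, even with condition number at most $n^\theta$ (Theorem 2). Hardness of (1) under MPSC-LI follows (Corollary 1).
3. Computing a $(1+n^{-\theta})$-approximate pure equilibrium of a cut game is PLS-complete (Theorem 3).
4. It is PLS-hard to locate a second-order point of the relaxation used in [6] when its parameter is exponentially small (Theorem 4), or a local minimizer of the exact penalty function (Theorem 5).

Evaluating a circuit with geometrically decreasing weights is a standard device [9,13]. Letting light variables block heavy ones is related to the locks of Skopalik and Vöcking [14]. The view of PLS as binary search with witnessed positive answers is in the spirit of Buss and Krajíček [15]. The new ingredients are registers that carry a verified witness from light to heavy weights in polynomially bounded steps, and chains of switching constraints that test a sign.

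Section 2 fixes the terminology. Section 3 contains the reduction. Section 4 treats relaxation and penalty methods, and Section 5 lists what remains open.

## 2. Notations and Preliminaries

| Symbol | Meaning |
|---|---|
| $n=2l$ | Number of variables in (2) |
| $\lVert\cdot\rVert$ | Euclidean norm |
| $\partial_{u_k}f,\ \partial_{v_k}f$ | Partial derivatives in the $k$th pair |
| $\mathbf 1[A]$ | $1$ if $A$ holds and $0$ otherwise |

All data are rational and encoded in binary. A pair is *biactive* if $u_k=v_k=0$. A *branch* is a subspace obtained by setting one prescribed coordinate of every pair to zero. The function $f$ has a unique minimizer on each branch, called a *branch minimizer*. The switching functions of (2) are distinct coordinates, so MPSC-LI holds at every feasible point.

**Definition 1.** *(Stationarity [1,6])* A feasible point of (2) is W-stationary if the partial derivative of $f$ vanishes in every nonzero coordinate. It is M-stationary if, in addition, at least one of the two partial derivatives vanishes in each biactive pair. It is S-stationary if both vanish in each biactive pair.

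**Definition 2.** *(PLS [8])* An instance of a PLS problem has a set of feasible bit strings $\omega$ of polynomial length, with nonnegative integer values $\operatorname{val}(\omega)$ to be maximized. In polynomial time one can test feasibility, evaluate $\operatorname{val}$, produce a feasible $\omega^0$, and compute $\operatorname{next}(\omega)$. The last is a better feasible neighbor, or $\omega$ itself if $\omega$ is a local optimum. The task is to find a local optimum.

A search problem is *PLS-hard* if every PLS problem reduces to it by polynomial-time maps of instances and solutions. It is *PLS-complete* if it also reduces to a PLS problem.

**Lemma 1.** *The M-stationary points of (2) are its branch minimizers. For a feasible $x$, the following are equivalent:*

*(i) $x$ is S-stationary;*
*(ii) $x$ is a KKT point;*
*(iii) $x$ minimizes $f$ on every branch containing it;*
*(iv) $x$ is a local minimizer.*

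*Finding such a point reduces to a PLS problem.*

**Proof.** By convexity, a point of a branch minimizes $f$ there exactly when the partial derivatives in the free coordinates vanish. This gives the first claim and (i)⇔(iii). The KKT equations $\partial_{u_k}f=-\mu_kv_k$, $\partial_{v_k}f=-\mu_ku_k$ give (i)⇔(ii). Near $x$, the feasible set is the union of the branches through $x$, so (iii)⇔(iv).

Now perform local search over branches, changing one pair at a time and comparing minimum values. These values are rationals of polynomial length, so they can be replaced by integers with their order preserved. If a branch minimizer is not S-stationary, changing an offending biactive pair strictly lowers the minimum. Hence the minimizer of a locally optimal branch is S-stationary. □

## 3. The Complexity of Strong Stationarity

Fix an instance of a PLS problem. "Polynomial" refers to its length.

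### 3.1. Local Search with Graded Weights

**Definition 3.** *(Graded system)* A graded system consists of integers $\Lambda,P\ge2$, bits $z_1,\dots,z_I$ with integer *orders* $o_i\ge0$, and affine functions

$$B_j(z)=B_{j0}+\sum_iB_{ji}z_i,\qquad j=1,\dots,J,$$

called *hinges*, with integer *levels* $\lambda_j\ge0$. We require that:

- the coefficients of $B_j$, including $B_{j0}$, are integers whose absolute values sum to at most $P$;
- $B_j(z)$ is odd for all $z\in\{0,1\}^I$;
- $|\lambda_j-o_i|\le5$ whenever $B_{ji}\ne0$, $i\ge1$.

A hinge is *active* at $z$ if $B_j(z)>0$. The *field* on bit $i$ is

$$\varphi_i(z)=\sum_{j\text{ active}}\Lambda^{\lambda_j}B_{ji}.$$

We call $z$ *balanced* if $(2z_i-1)\varphi_i(z)>-\Lambda^{o_i}$ for all $i$.

The field is the gradient of the convex function $\sum_j\Lambda^{\lambda_j}\max\{B_j(z),0\}$. Every maximizer of this function over $\{0,1\}^I$ is therefore balanced.

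**Theorem 1.** *One can construct in polynomial time a graded system, with $I,J,\Lambda,P$ and all orders and levels polynomially bounded, such that any balanced vector yields a local optimum of the PLS instance in polynomial time.*

**Proof.** *Step 1: A sufficient condition for local optimality.* Write all values with $\nu$ binary digits, the most significant first. For $k\le\nu$ and bits $e_{<k}=(e_1,\dots,e_{k-1})$, take a circuit of fan-in at most two that checks the statement

> $\omega$ is feasible, and the digits of $\operatorname{val}(\omega)$ begin with $e_1,\dots,e_{k-1},1$.

Let a string $r$ consist of $\omega$ and a value for each gate. Requiring every gate to be correct and the output to be $1$ gives $m_k\ge1$ constraints, each on at most three bits of $(e_{<k},r)$. Let $\Pi_k(e_{<k},r)\in\{0,1\}$ be their conjunction.

Let $\Gamma$ be a polynomial-size circuit with input $(e_k,r_k)_{k\le\nu}$ that acts as follows. It takes $\omega$ from the string $r_k$ with the largest $k$ such that $e_k=1$, or takes $\omega=\omega^0$ if there is none. It computes $\omega'=\operatorname{next}(\omega)$, with an arbitrary result if $\omega$ is infeasible. For each $k$, it outputs the string $\hat r_k$ consisting of $\omega'$ and the correct gate values of the $k$th checking circuit on $(e_{<k},\omega')$.

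Suppose that, for every $k$,

$$e_k=\Pi_k(e_{<k},r_k),\qquad\quad \Pi_k(e_{<k},\hat r_k)=1\ \Longrightarrow\ e_k=1.\tag{3}$$

Then $\omega$ is feasible, and $\operatorname{val}(\omega)$ is at least the number $\bar e$ with digits $e_1,\dots,e_\nu$. If $\omega$ were not a local optimum, we would have $\operatorname{val}(\omega')>\bar e$. At the first digit $k$ where these two numbers differ, $e_k=0$ and $\Pi_k(e_{<k},\hat r_k)=1$, contrary to (3). It therefore suffices to enforce (3).

*Step 2: Rules and the circuit.* For a conjunction $C$ of at most three literals, let $\delta_C(z)$ be its number of false literals. Let $L$ be a literal on another bit, regarded as a $0/1$-valued affine function. The *rule* $[C\Rightarrow L]$ is the hinge

$$2L+1-4\delta_C .$$

It is active exactly when $C$ is true. An active rule of level $d$ contributes $2\Lambda^d$ to the field on its target bit, in the direction that makes $L$ true. Its contribution to each bit of $C$ has absolute value $4\Lambda^d$.

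To *compute a bit at order $d$* as a function of at most two others, we give it order $d$. For each assignment of its arguments, we add a rule of level $d$ prescribing the correct value.

List the $T$ gates of $\Gamma$ in topological order, and put $d_k=T+4+4(\nu-k)$. The inputs $e_k,r_k$ of $\Gamma$ are computed at order $d_k-1$, as copies of the flag and data of the register $(k,d_k)$ defined below. Gate $t$ is computed at order $T+3-t$ from the copies of its arguments of order $T+4-t$. Every input and gate is then copied downward, one order at a time, to order $3$.

*Step 3: Registers.* For $k\le\nu$ and $2\le d\le d_k$, the register $(k,d)$ has a *data* string $r$ of order $d$, a *sensor* bit $s$ of order $d-1$, and a *flag* bit $e$ of order $d+2$. Its *context* consists of the copies of $e_{<k}$ of order $d+3$. These exist because $d_i-1\ge d_k+3$ for $i<k$. We apply the constraints of $\Pi_k$ to the context and data, and add three groups of hinges.

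- *Loading.* If $d=2$, compute $r$ at order $2$ by copying the order-$3$ copy of $\hat r_k$. If $d>2$, let $e',r'$ belong to register $(k,d-1)$. For every position $i$ and $b\in\{0,1\}$, add $[e'=1\wedge r'_i=b\Rightarrow r_i=b]$ at level $d$.
- *Sensing.* At level $d-1$, add one rule $[\text{true}\Rightarrow s=1]$. For each constraint and each assignment $C$ of its bits that violates it, add two copies of $[C\Rightarrow s=0]$ at the same level.
- *Testing.* Add $2m_k-1$ copies of $[\text{true}\Rightarrow e=0]$ at level $d+2$. For each constraint and each assignment $C$ of its bits that satisfies it, add at level $d-2$ the hinge
$$4\Lambda^4(e-2\delta_C)+2s-1.\tag{4}$$

The hinge (4) is active exactly when $C$ is true and at least one of $e,s$ equals $1$.

The number $J$ of hinges is polynomial and does not depend on $\Lambda$. Set $\Lambda=8J$ and $P=55\Lambda^4$. Definition 3 is satisfied. The largest difference between a level and an incident order is $5$, attained by a context bit in (4).

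*Step 4: Balanced vectors satisfy (3).* The *own* hinges of a bit are the rules that target it and, for a flag, also the hinges (4) of its register. All other hinges are *foreign*. We use the following observation.

> (∗) Suppose the own hinges of a bit of order $o$ contribute in total at least $2\Lambda^o$ toward the value $b$, and each foreign hinge contributes at most $8\Lambda^{o-1}$ in absolute value. In a balanced vector, this bit equals $b$.

Indeed, the foreign contributions total at most $8J\Lambda^{o-1}=\Lambda^o$. Fix a balanced vector.

A bit of order $d$ from Step 2 has exactly one active own rule. Its foreign hinges are rules of level at most $d-1$ and hinges (4) of registers $(k,d-3)$. Each contributes at most $8\Lambda^{d-1}$. By (∗), all copies and gates are correct. In particular, all registers $(k,\cdot)$ have the same context $e_{<k}$.

Consider a register $(k,d)$. The own field on $s$ is $2\Lambda^{d-1}$ if $\Pi_k(e_{<k},r)=1$, and at most $-2\Lambda^{d-1}$ otherwise. Each foreign hinge contributes at most $2\Lambda^{d-2}$. Hence $s=\Pi_k(e_{<k},r)$.

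If this value is $1$, exactly $m_k$ hinges (4) of the register are active, and the own field on $e$ is
$$\big(4m_k-2(2m_k-1)\big)\Lambda^{d+2}=2\Lambda^{d+2}.$$
Otherwise at most $m_k-1$ are active, and the own field is at most $-2\Lambda^{d+2}$. The foreign hinges containing $e$ are rules of level at most $d+1$. Thus every register satisfies

$$e=s=\Pi_k(e_{<k},r).\tag{5}$$

Taking $d=d_k$ proves the first part of (3).

Suppose now that $\Pi_k(e_{<k},\hat r_k)=1$ but some register $(k,d)$ has flag $0$. Take the least such $d$. By (5), its sensor is also $0$. Its hinges (4) are therefore inactive, and so are the loading rules of register $(k,d+1)$, if that register exists. Every remaining foreign hinge containing one of its data bits is a rule of level $d-1$.

Each data bit has exactly one active loading rule, because $d=2$ or $e'=1$. By (∗), $r=\hat r_k$ in the first case and $r=r'$ in the second. In both cases $r$ satisfies $\Pi_k$, contradicting (5). So all these flags equal $1$, and (3) holds. □

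### 3.2. From Hinges to a Quadratic Function

We next represent the activity of each hinge by a real variable. Put $N=4JP^2\Lambda^5$. Introduce bits $\tau_{jt}$ for $j\le J$, $t\le N$, and write $\xi=(z,\tau)$. For $y\in\mathbb R^J$, define

$$E(y,\xi)=\sum_j\Lambda^{\lambda_j}\Big[\tfrac12y_j^2-y_jB_j(z)-\sum_{t=1}^N\tau_{jt}\big(y_j-t+\tfrac12\big)\Big].$$

Its minimizer in $y$ is

$$y_j(\xi)=B_j(z)+\sum_t\tau_{jt}.\tag{6}$$

With $q(y)=\sum_j\Lambda^{\lambda_j}(\frac12y_j^2-B_{j0}y_j)$, we can write

$$E(y,\xi)=q(y)-2\sum_kw_k\xi_k\ell_k(y),\tag{7}$$

where the weights and affine functions are as follows.

| Bit $\xi_k$ | $w_k$ | $\ell_k(y)$ |
|---|---|---|
| $z_i$ | $\frac12\Lambda^{o_i-5}$ | $\sum_j\Lambda^{\lambda_j-o_i+5}B_{ji}y_j$ |
| $\tau_{jt}$ | $\frac14\Lambda^{\lambda_j}$ | $2y_j-2t+1$ |

**Lemma 2.** *There are polynomially bounded positive integers $M,K$ with the following properties.*

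*(i) For all $\xi$ and $k$, the number $\ell_k(y(\xi))$ is an integer in $[-M,M]$.*

*(ii) The linear parts $\ell_k^0$ satisfy $\sum_kw_k\ell_k^0(y)^2\le K\sum_j\Lambda^{\lambda_j}y_j^2$ for all $y$.*

*(iii) If $(2\xi_k-1)\ell_k(y(\xi))\ge0$ for all $k$, then $z$ is balanced.*

**Proof.** (i) The coefficients in the first row of the table are integers of absolute value at most $P\Lambda^{10}$. By (6), $y_j(\xi)$ is an integer of absolute value at most $P+N$. Thus $M=JP\Lambda^{10}(P+N)$ works for both rows.

(ii) Use the Cauchy–Schwarz inequality and the fact that $o_i-5\le\lambda_j$ whenever $B_{ji}\ne0$. This gives $K=N+IJP^2\Lambda^{20}$.

(iii) Write $y=y(\xi)$. By assumption, $\tau_{jt}=1$ implies $y_j\ge t$, and $\tau_{jt}=0$ implies $y_j\le t-1$. If $B_j(z)\ge1$, the least $t$ with $\tau_{jt}=0$ would satisfy $y_j\ge t$ by (6). If $B_j(z)\le-1$, the greatest $t$ with $\tau_{jt}=1$ would satisfy $y_j\le t-1$. Hence
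$$y_j=B_j(z)+N\,\mathbf 1[B_j(z)>0].$$
The assumption for $z_i$ now reads
$$(2z_i-1)\Big(N\varphi_i(z)+\sum_j\Lambda^{\lambda_j}B_{ji}B_j(z)\Big)\ge0.$$
The last sum has absolute value at most $JP^2\Lambda^{o_i+5}<N\Lambda^{o_i}$. So $z$ is balanced. □

### 3.3. Chains of Switching Constraints

For each bit $\xi_k$, introduce real variables $a_{kt},b_{kt}$, $t=1,\dots,M$, subject to

$$(a_{kt}-b_{kt})(a_{kt}+b_{kt})=0.\tag{8}$$

Use $a_{k0}$ as an abbreviation for $\ell_k(y)$, and set

$$f_0(y,a,b)=q(y)+\sum_kw_k\Big[\tfrac12\sum_{t=1}^M(b_{kt}-a_{k,t-1})^2-a_{kM}-a_{k0}\Big].\tag{9}$$

A branch is given by $a_{kt}=\varepsilon_{kt}b_{kt}$ with $\varepsilon_{kt}\in\{-1,1\}$. It encodes the bits
$$\xi_k=\tfrac12(1+\sigma_k),\qquad \sigma_k=\prod_{t=1}^M\varepsilon_{kt}.$$
Changing any one pair of a chain thus reverses its bit.

**Lemma 3.** *On each branch, $f_0$ has a unique minimizer, and it satisfies*

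$$y=y(\xi),\qquad |a_{kt}|=|b_{kt}|=|\sigma_k\ell_k(y)+t|.\tag{10}$$

*If a pair is biactive there, the point does not minimize $f_0$ on the branch obtained by changing that pair. If no pair is biactive, the encoded vector $z$ is balanced.*

**Proof.** Fix a chain and omit $k$. Put $\pi_t=\varepsilon_t\cdots\varepsilon_M$, $\pi_{M+1}=1$, and $\beta_t=\pi_{t+1}a_t$ for $0\le t\le M$. Then $\beta_0=\sigma\ell(y)$, $\beta_M=a_M$, and $\beta_t=\pi_tb_t$ for $t\ge1$. The bracket in (9) equals

$$\tfrac12\sum_{t=1}^M(\beta_t-\beta_{t-1})^2-\beta_M-\ell(y)
=\tfrac12\sum_{t=1}^M(\beta_t-\beta_{t-1}-1)^2-\frac M2-2\xi\ell(y).$$

By (7), the restriction of $f_0$ to the branch is $E(y,\xi)$ plus these weighted squares and a constant. Its unique minimizer has $y=y(\xi)$ and $\beta_t=\sigma\ell(y)+t$. This proves (10).

If pair $(k,t)$ is biactive, then $\sigma_k\ell_k(y)=-t$. Changing that pair reverses $\sigma_k$. If the same point minimized $f_0$ on the new branch, (10) would give $|b_{kt}|=2t\ne0$, a contradiction.

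If no pair is biactive, then $\sigma_k\ell_k(y)\notin\{-1,\dots,-M\}$ for every $k$. Lemma 2(i) gives $\sigma_k\ell_k(y)\ge0$, and Lemma 2(iii) applies. □

We now obtain strict convexity by adding a function that vanishes on the feasible set. Define

$$\eta=\frac1{2K(M+1)^2},\qquad\gamma_t=\eta(M+1-t),\qquad
f_1=f_0+\tfrac12\sum_kw_k\sum_{t=1}^M\gamma_t(a_{kt}^2-b_{kt}^2).$$

**Lemma 4.** *The Hessian form $\mathcal H$ of $f_1$ satisfies $\frac\eta6\mathcal W\le\mathcal H\le4K\,\mathcal W$, where*
$$\mathcal W=\sum_j\Lambda^{\lambda_j}y_j^2+\sum_kw_k\sum_{t=1}^M(a_{kt}^2+b_{kt}^2).$$

**Proof.** In this proof, $a_{k0}$ means $\ell_k^0(y)$. Regrouping gives

$$\mathcal H=\sum_j\Lambda^{\lambda_j}y_j^2+\sum_kw_k\Big[\sum_{t=1}^M\mathcal H_t(a_{k,t-1},b_{kt})+\eta a_{kM}^2-\gamma_0a_{k0}^2\Big],$$

where $\mathcal H_t(a,b)=(b-a)^2+\gamma_{t-1}a^2-\gamma_tb^2$. The matrix of $\mathcal H_t$ has trace $2+\eta\le3$ and determinant $\eta-\gamma_{t-1}\gamma_t\ge\eta/2$. Its eigenvalues therefore lie in $[\eta/6,3]$. Lemma 2(ii) and $\gamma_0K\le1/2$ give both bounds. □

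**Theorem 2.** *Fix $\theta>0$. Computing an S-stationary point of (2) is PLS-complete, even when all eigenvalues of $Q$ lie in $[1,n^\theta]$. More precisely, every instance of a PLS problem can be transformed in polynomial time into such a program with the following properties.*

*(a) Any rational point within distance $1$ of an S-stationary point yields a local optimum of the instance in polynomial time.*

*(b) At every branch minimizer, each biactive pair has a nonzero partial derivative.*

**Proof.** Membership in PLS is Lemma 1. For hardness, minimize $f_1$ subject to (8). Since $f_1=f_0$ on the feasible set, Lemma 3 holds for $f_1$.

Substitute $a_{kt}=u_{kt}+v_{kt}$ and $b_{kt}=u_{kt}-v_{kt}$, so that (8) becomes $u_{kt}v_{kt}=0$. The form $\mathcal W$ remains diagonal. Rescale each variable by a power of two so that the coefficients of $\mathcal W$ lie in $[1,4)$. By Lemma 4, the Hessian now has eigenvalues in $[\eta/6,16K]$.

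Eliminate the unconstrained variables $y$ by minimization. This preserves the branch minimizers and their partial derivatives in $(u,v)$. The new Hessian is a Schur complement, so its eigenvalues lie in the same interval. After multiplying the objective by $6/\eta$, we have a program (2) whose eigenvalues lie between $1$ and the polynomially bounded number $96K/\eta$.

Append independent pairs with objective $\frac12(u-1)^2+\frac12(v-1)^2$ until $n^\theta\ge96K/\eta$. These pairs are never biactive at a branch minimizer. Finally, multiply $c$ by a power of two so that every nonzero entry of every branch minimizer has absolute value at least $3$. The quantities in (10) are integers, so a polynomially bounded exponent suffices. The whole construction takes polynomial time.

Consider a biactive pair at a branch minimizer. If both of its partial derivatives vanished, the point would also minimize $f$ on the branch obtained by changing that pair. Lemma 3 excludes this, which proves (b).

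Consequently, an S-stationary point is a branch minimizer with no biactive pair. From any point within distance $1$ of it, we recover the branch by selecting the coordinate of larger absolute value in each pair. By Lemma 3, this branch encodes a balanced $z$. Theorem 1 gives (a). □

**Corollary 1.** *For every $p\in(0,1)$, computing an S-stationary point of (1) is PLS-hard. This holds even when $f$ is a strictly convex quadratic, $g$ and $h$ are absent, $G$ and $H$ are linear, $D$ has full row rank, and the MPSC-LI qualification of [6] holds everywhere.*

**Proof.** Append a variable $x_0$ and the term $\frac12x_0^2+|x_0|^p$ to (2). The row of $D$ and the switching gradients are distinct coordinate vectors. Since the problem separates, the $(u,v)$-part of an S-stationary point is S-stationary for (2). □

The hardness comes from the switching constraints and not from the $\ell_p$ term. For special matrices $D$ it disappears. If $\|x\|_p^p$ is added to (2), for example, then the origin is a local minimizer.

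### 3.4. A Consequence for Cut Games

In a cut game, each vertex of a graph with nonnegative edge weights chooses one of two sides. Its payoff is the weight of its incident edges that cross the cut. In a $\rho$-*equilibrium*, no vertex can obtain more than $\rho$ times its payoff by changing sides. Polynomial algorithms are known for fixed $\rho>3$ [16] and for a constant near $2.74$ [17]. The inapproximability theorem of [14] concerns general congestion games. We know of no earlier result excluding a fully polynomial approximation scheme for cut games.

**Theorem 3.** *For each fixed $\theta>0$, computing a $(1+n^{-\theta})$-equilibrium of an $n$-player cut game is PLS-complete.*

**Proof.** A locally maximal cut is such an equilibrium, which gives membership.

For hardness, take the system of Theorem 1 and $N=4JP^2\Lambda^5$. For each hinge $j$, introduce two groups of $N$ bits with sums $U_j,V_j$, and put $\Delta_j=U_j+V_j-N$. Write $B_j=B_j'+B_j''$, where $B_j''$ collects the nonconstant terms with positive coefficients. Define

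$$\Phi=\sum_j\Lambda^{\lambda_j}\Big[U_jB_j'(z)+(N-V_j)B_j''(z)-\tfrac14\Delta_j^2\Big].$$

Every product of two distinct bits has a nonpositive coefficient in $\Phi$. Since $-2\zeta\zeta'=\mathbf 1[\zeta\ne\zeta']-\zeta-\zeta'$, the function $\Phi$ is, up to a constant, a cut function with nonnegative weights. Two extra vertices, placed on sides $0$ and $1$, represent the linear terms. Join them by an edge heavier than twice all other edges together. Every $2$-equilibrium separates them, and we name the sides accordingly.

For a polynomially bounded $K'$, a bit belonging to hinge $j$ has weighted degree at most $K'\Lambda^{\lambda_j}$, and $z_i$ has weighted degree at most $K'\Lambda^{o_i}$. Add isolated vertices until $n^{-\theta}K'<1/4$. In a $(1+n^{-\theta})$-equilibrium, flipping such a bit increases $\Phi$ by less than $\Lambda^{\lambda_j}/4$ or $\Lambda^{o_i}/4$, respectively.

In units of $\Lambda^{\lambda_j}$, the moves $U_j\to U_j\pm1$ and $V_j\to V_j\mp1$ gain

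$$\pm\big(B_j'-\tfrac12\Delta_j\big)-\tfrac14
\qquad\text{and}\qquad
\pm\big(B_j''+\tfrac12\Delta_j\big)-\tfrac14 .$$

If $|\Delta_j|\ge2P+1$, the move of $U_j$ that reduces $|\Delta_j|$ is available and gains at least $1/4$. Hence $|\Delta_j|\le2P$.

If $B_j(z)\ge1$, the two gains with the upper signs sum to at least $1/2$. One of these moves must be unavailable, so $U_j=N$ or $V_j=0$. Likewise, $B_j(z)\le-1$ forces $U_j=0$ or $V_j=N$. Thus $U_j$ and $N-V_j$ are both within $2P$ of $N\,\mathbf 1[B_j(z)>0]$.

It follows that the coefficient of $z_i$ in $\Phi$ differs from $N\varphi_i(z)$ by at most $2JP^2\Lambda^{o_i+5}=N\Lambda^{o_i}/2$. If balance failed at $i$, flipping $z_i$ would gain at least $N\Lambda^{o_i}/2$. So $z$ is balanced, and Theorem 1 finishes the reduction. □

## 4. The Approximation and Penalty Methods

For problem (2), the approximation method of [6] uses the relaxation

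$$\min\ f(x)\quad\text{s.t.}\quad -t\le u_kv_k\le t,\ \ k=1,\dots,l.\tag{11}$$

A KKT point of (11) has multipliers $\mu_k$ with

$$\partial_{u_k}f=-\mu_kv_k,\qquad\partial_{v_k}f=-\mu_ku_k,\qquad\mu_ku_kv_k=|\mu_k|t.\tag{12}$$

Call it a *second-order point* if $d^TQd+2\sum_k\mu_kd_{u_k}d_{v_k}\ge0$ for all $d$ tangent to the active constraints. For $t>0$, the active gradients are linearly independent, so every local minimizer of (11) is a second-order point. The next result is proved directly and does not use the convergence theorems of [6].

**Theorem 4.** *For the programs constructed in Theorem 2, one can compute in polynomial time an integer $R$ with the following property. If $0<t\le R^{-21}$, every second-order point of (11) is within distance $1/2$ of an S-stationary point of (2). Hence, with $t$ given in binary, finding a point within distance $1/2$ of a second-order point of (11) is PLS-hard.*

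**Proof.** Choose $R\ge\max\{4,n,\|Q\|,\|c\|\}$ such that, at every branch minimizer $\bar x$, all nonzero entries of $\bar x$ and $\nabla f(\bar x)$ have absolute value at least $1/R$. Cramer's rule provides such an $R$ with polynomially many digits.

Let $x$ be a second-order point. By (12), $x^T\nabla f(x)\le0$, so $\|x\|\le R$ and $\|\nabla f(x)\|\le2R^2$. Rename the coordinates within each pair so that $|u_k|\ge|v_k|$. Then $|v_k|\le\sqrt t$, and (12) gives

$$u_k^2\,|\partial_{u_k}f(x)|\le2R^2t.\tag{13}$$

If $\mu_k\ne0$, apply the second-order condition to the direction $(u_k,-v_k)$ supported on pair $k$. It gives $|\mu_k|t\le Ru_k^2$, and hence $|\partial_{u_k}f(x)|\le R|u_k|$. Together with (13), this yields $|\partial_{u_k}f(x)|^3\le2R^4t$. The same bound is trivial if $\mu_k=0$.

Let $\bar x=(\bar u,0)$ be the minimizer on the branch $v=0$. Since the eigenvalues of $Q$ are at least $1$,

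$$\|x-\bar x\|\le\|v\|+\|\nabla_uf(u,0)\|
\le\sqrt l\,\big[(2R^4t)^{1/3}+(R+1)\sqrt t\,\big]\le R^3t^{1/3}\le R^{-4}.$$

It remains to show that $\bar x$ has no biactive pair. By convexity,

$$0\le(x-\bar x)^T\big(\nabla f(x)-\nabla f(\bar x)\big)=\sum_kT_k,$$

where
$$T_k=(u_k-\bar u_k)\,\partial_{u_k}f(x)+v_k\big(\partial_{v_k}f(x)-\partial_{v_k}f(\bar x)\big).$$

If $\bar u_k\ne0$, then $|u_k|\ge1/(2R)$. Thus $|v_k|\le2Rt$, and $|\partial_{u_k}f(x)|\le8R^4t$ by (13). It follows that $T_k\le10t$.

If $\bar u_k=0$, Theorem 2(b) gives $|\partial_{v_k}f(x)|\ge R^{-1}-R^{-3}>0$. Hence $\mu_k\ne0$ and $|v_k|=t/|u_k|\ge R^4t$. By (12), $u_k\partial_{u_k}f(x)=-|v_k|\,|\partial_{v_k}f(x)|$, so
$$T_k\le-|v_k|(R^{-1}-2R^{-3})\le-\tfrac12R^3t.$$

A single index of the second kind would give $\sum_kT_k\le(10l-\frac12R^3)t<0$. So there is none, and $\bar x$ is S-stationary. Theorem 2(a) gives the last assertion. □

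A penalty approach, which [6] suggests as part of an efficient method, meets the same barrier. The negative-curvature argument below is familiar from penalty methods for complementarity constraints [18].

**Theorem 5.** *Let $\rho>\|Q\|$. Every local minimizer of $f(x)+\rho\sum_k|u_kv_k|$ is an S-stationary point of (2). Finding a point within distance $1$ of such a minimizer is therefore PLS-hard.*

**Proof.** If $u_kv_k\ne0$, the second derivative of the penalty function along $(\operatorname{sign}u_k,-\operatorname{sign}v_k)$ is at most $2\|Q\|-2\rho<0$. A local minimizer is thus feasible for (2). The penalty vanishes on the feasible set, so the point is also a local minimizer of (2). Now apply Lemma 1 and Theorem 2(a). □

## 5. Conclusions

For strictly convex quadratic programs whose only constraints are disjoint coordinate switching pairs, M-stationarity costs one linear solve, whereas S-stationarity is PLS-complete. Unless PLS problems are solvable in polynomial time, linear independence and second-order conditions cannot yield a polynomial-time method for S-stationary points of general MPSCs.

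This is a worst-case statement about binary input length. It does not exclude bounds polynomial in $\|c\|$ and the inverse accuracy, or fast methods for generic data. Our construction also needs a condition number that grows with $n$. We leave open whether (2) remains hard when the condition number is bounded by a constant, and whether Theorem 3 holds with a constant factor greater than $1$.
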